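# Welfare Comparisons for Biased Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frick, Iijima, and Ishii show that a learning efficiency index ranks biased learners who observe many i.i.d. signals from a finite set. With two states and agents who eventually learn the truth, the agent with the higher index is strictly better off in every non-trivial finite decision problem once the sample is large. I give a self-contained proof whose only probabilistic inputs are Jensen's inequality and the weak law of large numbers. One inequality, applied in both directions, bounds the probability of a mistake from above and from below. Under the original assumptions, the same argument gives their rankings for incorrect asymptotic beliefs with two states and for asymptotically correct choices with finitely many states.

## 1 Introduction

### 1.1 Motivation and Overview

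Two agents may both learn the truth and yet pay very different prices for misreading their signals along the way. Frick, Iijima, and Ishii (2021, 2024; henceforth FII) show that, with two states and a large sample, a single index determines who pays more, regardless of the decision problem.

Their proof takes four lemmas. It encloses each comparison between two acts in perturbed sets of empirical distributions. It then shows, using Berge's theorem, that the minimal divergence over these sets is continuous in the perturbation. Finally, it invokes Sanov's theorem and assembles the pairwise comparisons.

This paper replaces these steps with one inequality. Take a nonempty set $E$ of samples of size $T$. Let $m$ be the *average* empirical distribution of the samples in $E$ when signals are drawn from $\pi$. If signals are drawn from $\nu$ instead, Jensen's inequality gives

$$\mathbb P_\nu(E)\ \ge\ \mathbb P_\pi(E)\,\exp\Big(T\,m\cdot\log\frac{\nu}{\pi}\Big). \tag{1}$$

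Setting $\nu=m$ shows that $E$ is rare under $\pi$ if its average member is far from $\pi$. Interchanging $\pi$ and $\nu$ shows that $E$ is not too rare under $\pi$ if it is typical under a nearby $\nu$. Since (1) holds for every $E$ and $T$, it applies directly to events defined by the agent's beliefs and choices.

**Illustrative example: Asymmetric updating.** Consider a special case of FII's leading example. Two agents must guess which of two equally likely states has occurred. Each signal is good news with probability $0.8$ in the high state and $0.2$ in the low state. Agent 1 updates correctly, while agent 2 counts every piece of good news twice. Write $d(q)$ for the Kullback-Leibler divergence $q\log\frac{q}{0.2}+(1-q)\log\frac{1-q}{0.8}$.

In the low state, agent 1 errs only on samples in which at least half the news is good. The average of these samples has the same property. So (1) bounds her error probability by $e^{-Td(0.5)}$, where $d(0.5)\approx0.22$. The high state is symmetric.

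Agent 2 guesses high whenever more than a third of the news is good. In large samples she would nearly always do so if good news had probability $0.4$. Used in the other direction, (1) shows that her error probability in the low state is at least $e^{-Td(0.4)+o(T)}$, where $d(0.4)\approx0.10$. Hence agent 2 is eventually worse off. The general proof consists of the same two steps.

**Overview.** Section 2 describes the model. Section 3 states FII's main theorem and its counterpart for incorrect asymptotic beliefs. Section 4 treats general finite state spaces. Appendix A contains the complete proofs.

### 1.2 Related Literature

The model, the index, and Theorems 1–3 are FII's, as is the idea of comparing welfare through probabilities of mistakes. Their analysis extends Moscarini and Smith (2002), who study correctly specified agents. My theorem numbers and my comparison of proofs refer to the March 2021 version of FII.

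Known results offer several other routes. With two states and two acts, the agent performs a mismatched likelihood ratio test. Boroumand and Guillén i Fàbregas (2020) derive the error exponents of such tests from Sanov's theorem and give their dual form. Li and Liu (2026, Lemma 3) give the dual form of FII's index. Theorem 1 can thus be deduced from duality and Cramér's theorem, of which Cerf and Petit (2011) give a short proof. One can also count types and estimate multinomial coefficients (Cover and Thomas, 2006, Chapter 11). The proof below needs no duality, moment generating functions, or counting, and it cites no large deviation theorem.

Closest in technique is the entropy method of Csiszár (1984); see also Balsubramani (2020) and Yu (2022). Averaging the empirical distribution over an event is Csiszár's idea, as is the upper bound obtained by setting $\nu=m$. Proving a lower bound by passing to a measure under which the event is typical is classical. Inequality (1) is itself a case of the log-sum inequality, familiar from the EM algorithm (Dempster, Laird, and Rubin, 1977).

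My contribution is a shorter route from these ingredients to the welfare ranking. Yu's entropy proof of Cramér's theorem, for example, uses superadditivity of relative entropy for one bound and a variational formula and a mixture decomposition for the other. It joins them using continuity of the rate in the threshold, and one would still have to reduce choices to threshold events. Here both bounds are instances of (1), and neither that continuity nor that reduction is needed.

## 2 Setting

The state space $\Theta$ and signal space $X$ are finite, and the prior $p_0\in\Delta(\Theta)$ has full support. In state $\theta$, signals $x_1,\dots,x_T$ are i.i.d. with full-support distribution $\mu_\theta$. Their empirical distribution is $\nu_T\in\Delta(X)$. For any $\pi\in\Delta(X)$, the symbols $\mathbb P_\pi$ and $\mathbb E_\pi$ refer to i.i.d. draws from $\pi$.

The agent applies Bayes' rule with ***perceived likelihoods*** $\hat\mu_\theta\in\mathbb R^X_{++}$, which need not sum to one. Writing $\hat\ell_{\theta\theta'}:=\log(\hat\mu_\theta/\hat\mu_{\theta'})\in\mathbb R^X$, her posterior satisfies

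$$\log\frac{p_T(\theta)}{p_T(\theta')}=\log\frac{p_0(\theta)}{p_0(\theta')}+T\,\nu_T\cdot\hat\ell_{\theta\theta'}. \tag{2}$$

A ***decision problem*** is a nonempty finite set $A$ of acts $a:\Theta\to\mathbb R$. It is ***non-trivial*** if no act is optimal in every state. The agent picks an act $a_T\in A$ that maximizes her expected payoff under $p_T$, breaking ties in any way. Her ***welfare*** is

$$W_T(\mu,\hat\mu,A):=\sum_\theta p_0(\theta)\,\mathbb E_{\mu_\theta}[a_T(\theta)].$$

For $\nu\in\Delta(X)$ and $\pi\in\mathbb R^X_{++}$, let $\mathrm{KL}(\nu,\pi):=\sum_x\nu(x)\log\frac{\nu(x)}{\pi(x)}$, with $0\log0=0$. This function is continuous and convex in $\nu$. If $\pi$ is a probability distribution, it is nonnegative and vanishes only at $\nu=\pi$. Note that

$$\mathrm{KL}(\nu,\hat\mu_{\theta'})-\mathrm{KL}(\nu,\hat\mu_\theta)=\nu\cdot\hat\ell_{\theta\theta'}. \tag{3}$$

## 3 Welfare Rankings: Binary States

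In this section $\Theta=\{\underline\theta,\overline\theta\}$. Agents $i=1,2$ have perceived likelihoods $\hat\mu^i$.

### 3.1 Dynamic Ranking: Correct Asymptotic Beliefs

The first assumption says that an agent eventually learns the state.

**Assumption 1** (Consistency). $\mathrm{KL}(\mu_\theta,\hat\mu_\theta)<\mathrm{KL}(\mu_\theta,\hat\mu_{\theta'})$ whenever $\theta'\ne\theta$.

**Definition 1.** The ***learning efficiency index*** is $w(\mu,\hat\mu):=\min_\theta w(\theta,\mu,\hat\mu)$, where

$$w(\theta,\mu,\hat\mu):=\min\big\{\mathrm{KL}(\nu,\mu_\theta):\ \nu\in\Delta(X),\ \mathrm{KL}(\nu,\hat\mu_{\underline\theta})=\mathrm{KL}(\nu,\hat\mu_{\overline\theta})\big\}.$$

**Theorem 1** (FII). *Let $\hat\mu^1$ and $\hat\mu^2$ satisfy Assumption 1, with $w(\mu,\hat\mu^1)>w(\mu,\hat\mu^2)$. If $A$ is non-trivial, then $W_T(\mu,\hat\mu^1,A)>W_T(\mu,\hat\mu^2,A)$ for all sufficiently large $T$.*

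The proof is in Appendix A.1. It picks a number $r$ between the two indices and considers the KL ball of radius $r$ around the true signal distribution. In each state, the samples that mislead agent 1 eventually have their average outside this ball. In some state, the ball contains a distribution that almost always misleads agent 2. By (1), the agents' losses then lie on opposite sides of $e^{-rT}$, up to constant factors.

### 3.2 Dynamic Ranking: Incorrect Asymptotic Beliefs

When agents may mislearn, a weaker condition keeps the index well defined.

**Assumption 2** (Non-degeneracy). Every state $\theta$ is, for some $\nu\in\Delta(X)$, the unique minimizer of $\theta'\mapsto\mathrm{KL}(\nu,\hat\mu_{\theta'})$.

**Theorem 2** (FII). *Let $\hat\mu^1$ and $\hat\mu^2$ satisfy Assumption 2. Suppose that for each $\theta$, the maps $\theta'\mapsto\mathrm{KL}(\mu_\theta,\hat\mu^i_{\theta'})$, $i=1,2$, have the same unique minimizer $b(\theta)$. Set $(i_\theta,j_\theta)=(2,1)$ if $b(\theta)=\theta$, and $(i_\theta,j_\theta)=(1,2)$ otherwise. Suppose that*

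$$\min_\theta w(\theta,\mu,\hat\mu^{i_\theta})<\min_\theta w(\theta,\mu,\hat\mu^{j_\theta}). \tag{4}$$

*If $A$ is non-trivial, then $W_T(\mu,\hat\mu^1,A)>W_T(\mu,\hat\mu^2,A)$ for all sufficiently large $T$.*

Here $b(\theta)$ is the state that both agents come to believe in when the truth is $\theta$. FII's three cases are $b\equiv\overline\theta$, $b\equiv\underline\theta$, and the map $b$ that swaps the states. The agents' roles are reversed where $b(\theta)\neq\theta$, because slow convergence to a false belief is an advantage.

## 4 Extension: General States

Now let $\Theta$ be any finite set. Write $A^*(\theta):=\operatorname{argmax}_{a\in A}a(\theta)$, and let $S_A$ be the partition that groups states with the same $A^*(\theta)$. Call $A$ ***separated*** if any two of the sets $A^*(\theta)$ are equal or disjoint. FII consider *regular* problems, in which distinct acts never tie in any state. These are separated, since each $A^*(\theta)$ is a singleton.

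Fix a partition $S$ of $\Theta$ with at least two cells, and let $S(\theta)$ be the cell containing $\theta$. For a cell $B$, the perceived evidence that $\nu$ provides for $B$ is

$$g_B(\nu):=\min_{\theta\notin B}\mathrm{KL}(\nu,\hat\mu_\theta)-\min_{\theta'\in B}\mathrm{KL}(\nu,\hat\mu_{\theta'})=\min_{\theta\notin B}\max_{\theta'\in B}\ \nu\cdot\hat\ell_{\theta'\theta}. \tag{5}$$

Under Assumption 2, the continuous function $g_B$ takes both signs on $\Delta(X)$, so its zero set is nonempty and compact. The index for $S$ is

$$w(\mu,\hat\mu,S):=\min_\theta\ \min\{\mathrm{KL}(\nu,\mu_\theta):\ g_{S(\theta)}(\nu)=0\}.$$

**Assumption 3** ($S$-consistency). $g_{S(\theta)}(\mu_\theta)>0$ for every $\theta$.

**Theorem 3** (FII, for regular problems). *Let $\hat\mu^1$ and $\hat\mu^2$ satisfy Assumptions 2–3, with $w(\mu,\hat\mu^1,S)>w(\mu,\hat\mu^2,S)$. If $A$ is separated and $S_A=S$, then $W_T(\mu,\hat\mu^1,A)>W_T(\mu,\hat\mu^2,A)$ for all sufficiently large $T$.*

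## 5 Concluding Remarks

The proof bounds each agent's mistakes separately, so it also covers the variants in FII's footnotes 4 and 6 and Remark 2. The agents may break ties differently and may update from incorrect full-support priors. In Theorems 1 and 3 they may also face different true signal structures.

In those two theorems, letting $r$ approach an agent's index $w$ from either side in Lemma 2 below shows that her loss relative to full information is $e^{-Tw+o(T)}$. I do not treat FII's further extensions to uncertain signal structures and to asymptotically incorrect choices with more than two states (their Theorems 4 and 5).

## A Proofs

### A.1 Proof of Theorems 1 and 3

Theorem 1 is the case of Theorem 3 in which $S$ consists of two singletons. Indeed, the indices then coincide. Assumption 1 is then Assumption 3, and it implies Assumption 2 by taking $\nu=\mu_\theta$. Non-triviality says that $A^*(\underline\theta)$ and $A^*(\overline\theta)$ are disjoint, so $A$ is separated and $S_A=S$.

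#### A.1.1 The inequality

**Lemma 1.** *Let $\pi\in\Delta(X)$ have full support, let $E\subseteq X^T$ be nonempty, and let $m:=\mathbb E_\pi[\nu_T\mid E]$. Then (1) holds for every $\nu\in\Delta(X)$ that is positive wherever $m$ is. Signals with $m(x)=0$ are omitted from the inner product.*

*Proof.* The omitted signals occur in no sample in $E$. On $E$, the likelihood ratio $\prod_t\nu(x_t)/\pi(x_t)$ equals $\exp(T\nu_T\cdot\log\frac\nu\pi)$. By Jensen's inequality,

$$\frac{\mathbb P_\nu(E)}{\mathbb P_\pi(E)}=\mathbb E_\pi\Big[\exp\Big(T\,\nu_T\cdot\log\frac\nu\pi\Big)\ \Big|\ E\Big]\ge\exp\Big(T\,m\cdot\log\frac\nu\pi\Big).\qquad\square$$

#### A.1.2 Probability of a mistake

Fix a separated problem $A$ for which $S_A$ has at least two cells. For a cell $B$, write $A^*(B)$ for the common value of $A^*(\theta)$ on $B$. Let $c$ and $K$ be the smallest and largest positive values of the loss $\max_{a'\in A}a'(\theta)-a(\theta)$, over all $a\in A$ and $\theta\in\Theta$.

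Under $p_T$, an act in $A^*(B)$ has expected loss at most $K(1-p_T(B))$. Every other act has expected loss at least $c\,p_T(B)$. Hence, with $\eta:=c/(|\Theta|(c+K))$,

$$p_T(\theta)<\eta\ \text{ for all }\theta\notin B\quad\Longrightarrow\quad a_T\in A^*(B). \tag{6}$$

**Lemma 2.** *Let $\hat\mu$ satisfy Assumption 2, let $B$ be a cell of $S_A$, and let $\pi\in\Delta(X)$ have full support and satisfy $g_B(\pi)>0$. Set*

$$w:=\min\{\mathrm{KL}(\nu,\pi):g_B(\nu)=0\},\qquad E_T:=\{a_T\notin A^*(B)\}.$$

*As $T\to\infty$, the sequence $e^{rT}\,\mathbb P_\pi(E_T)$ (a) is bounded if $0<r<w$, and (b) tends to infinity if $r>w$.*

*Proof.* **(a)** The ball $\{\nu\in\Delta(X):\mathrm{KL}(\nu,\pi)\le r\}$ is compact and convex. It contains $\pi$ and no zero of $g_B$. So $g_B\ge\delta$ on the ball for some $\delta>0$.

By (6), $E_T$ is covered by the events $F_\theta:=\{p_T(\theta)\ge\eta\}$ with $\theta\notin B$. Take a nonempty one, and let $m:=\mathbb E_\pi[\nu_T\mid F_\theta]$. On $F_\theta$, (2) gives

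$$T\,\nu_T\cdot\hat\ell_{\theta'\theta}\le C:=-\log\big(\eta\min p_0\big)\quad\text{for all }\theta'.$$

These inequalities are linear in $\nu_T$, so $m$ satisfies them too, and $g_B(m)\le C/T$ by (5). For $T>C/\delta$, it follows that $m$ lies outside the ball. Lemma 1 with $\nu=m$ then gives

$$1\ge\mathbb P_m(F_\theta)\ge\mathbb P_\pi(F_\theta)\,e^{T\,\mathrm{KL}(m,\pi)}\ge\mathbb P_\pi(F_\theta)\,e^{rT}.$$

Summing over $\theta\notin B$ yields $e^{rT}\,\mathbb P_\pi(E_T)\le|\Theta|$ for all $T>C/\delta$.

**(b)** Let $\nu^0$ attain $w$. Since $g_B(\nu^0)=0$, some $\theta\notin B$ minimizes $\theta'\mapsto\mathrm{KL}(\nu^0,\hat\mu_{\theta'})$ over all of $\Theta$. Mix into $\nu^0$ a small amount of the distribution that Assumption 2 provides for $\theta$. By (3) and continuity of KL, the resulting $\nu$ satisfies

$$\mathrm{KL}(\nu,\pi)<r\qquad\text{and}\qquad\nu\cdot\hat\ell_{\theta\theta'}>0\ \text{ for all }\theta'\ne\theta.$$

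These inequalities are strict, so we may take $\nu$ to have full support.

Under $\mathbb P_\nu$, the law of large numbers and (2) give $p_T(\theta)\to1$ in probability. By (6) for the cell containing $\theta$, the agent chooses from $A^*(\theta)$ with probability tending to one. This set is disjoint from $A^*(B)$, so $\mathbb P_\nu(E_T)\to1$. Since $\nu_T$ is bounded and has mean $\nu$, it follows that $m_T:=\mathbb E_\nu[\nu_T\mid E_T]\to\nu$. Lemma 1 with $\pi$ and $\nu$ interchanged gives, for large $T$,

$$e^{rT}\,\mathbb P_\pi(E_T)\ge\mathbb P_\nu(E_T)\exp\Big(T\Big[r-m_T\cdot\log\frac\nu\pi\Big]\Big).$$

The bracket tends to $r-\mathrm{KL}(\nu,\pi)>0$, so the right side tends to infinity. $\square$

#### A.1.3 Proof of Theorem 3

Let $R^i_T:=\sum_\theta p_0(\theta)\max_{a\in A}a(\theta)-W_T(\mu,\hat\mu^i,A)$ be agent $i$'s expected loss. It lies between $c$ and $K$ times her probability of a mistake,

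$$\sum_\theta p_0(\theta)\,\mathbb P_{\mu_\theta}\big(a^i_T\notin A^*(\theta)\big).$$

Choose $r$ with $w(\mu,\hat\mu^2,S)<r<w(\mu,\hat\mu^1,S)$. By Assumption 3, Lemma 2 applies with $\pi=\mu_\theta$ and $B=S(\theta)$. Part (a), applied in every state, shows that $e^{rT}R^1_T$ is bounded. Part (b), applied in a state that attains agent 2's index, shows that $e^{rT}R^2_T\to\infty$. Thus $R^1_T<R^2_T$ for all large $T$. $\square$

### A.2 Proof of Theorem 2

Posteriors have full support, so weakly dominated acts are never chosen and can be deleted. By non-triviality, at least two acts remain. The two states rank the remaining acts strictly and in opposite orders. So the best act $\alpha_\theta$ in state $\theta$ is unique, and it is the unique worst act in the other state.

Define

$$G^i_T(\theta):=p_0(\theta)\,\mathbb E_{\mu_\theta}\big|a^i_T(\theta)-\alpha_{b(\theta)}(\theta)\big|.$$

Relative to choosing $\alpha_{b(\theta)}$ in state $\theta$, this is agent $i$'s loss if $b(\theta)=\theta$ and her gain otherwise. Therefore

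$$W_T(\mu,\hat\mu^1,A)-W_T(\mu,\hat\mu^2,A)=\sum_\theta G^{i_\theta}_T(\theta)-\sum_\theta G^{j_\theta}_T(\theta).$$

Each $G^i_T(\theta)$ lies between two positive constant multiples of $\mathbb P_{\mu_\theta}(a^i_T\ne\alpha_{b(\theta)})$. Lemma 2 applies to this probability with $\pi=\mu_\theta$ and $B=\{b(\theta)\}$, for which $w=w(\theta,\mu,\hat\mu^i)$.

Choose $r$ strictly between the two sides of (4). After multiplication by $e^{rT}$, the first sum tends to infinity and the second stays bounded. The welfare difference is therefore positive for all large $T$. $\square$
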